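# Learned Initialization and Saddle Points in Bilevel Optimization: $m+n+1$ Noisy Gradient Trajectories Suffice and Fewer Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory methods for bilevel optimization with a non-convex follower let the leader learn the follower's initialization. Their convergence theory assumes that no saddle point of the follower is optimal for the leader. Standard saddle-avoidance results do not remove this assumption, because the initialization is optimized after the noise has been fixed. We determine how many trajectories the leader can keep at saddles.

Let the leader have $m$ variables. Let the follower have $n$ unconstrained variables and an objective with Lipschitz gradient and Hessian. Run gradient descent several times from one initialization, with small independent uniform noise, for polynomially many steps. With high probability, simultaneously for all decisions and initializations in a compact set, all but $m+n$ of the runs visit an approximate second-order stationary point. Hence, if the initialization set contains these points, global minimizers of a surrogate with $m+n+1$ trajectories accumulate at solutions of the second-order relaxation. This relaxation is the bilevel problem itself when all second-order stationary points are global minimizers.

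The count is exact for $n\ge2$. On one such problem, the leader can stall forever any $m+n$ gradient trajectories with small steps and small errors that depend continuously on its variables.

## 1 Introduction

In hyperparameter tuning, meta-learning and architecture search, a leader chooses $x\in\mathbb R^m$ while anticipating how a follower will train $y\in\mathbb R^n$. The optimistic Bi-Level Optimization (BLO) problem is
$$\min_{x\in X}\ \varphi(x):=\min_{y\in S(x)}F(x,y),\qquad S(x):=\arg\min_{y\in\mathbb R^n}f(x,y),\tag{1}$$
where $F$ is the Upper-Level (UL) objective and $f$ is the Lower-Level (LL) objective.

For non-convex $f$, Liu, Liu, Zeng and Zhang [1, 2] introduced two devices. The Initialization Auxiliary (IA) makes the starting point $z$ of the LL iterates $y_k(x,z)$ a variable of the leader. Pessimistic Trajectory Truncation (PTT) charges the leader for the worst iterate:
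$$\min_{x,z}\ \max_{1\le k\le K}F(x,y_k(x,z)).\tag{2}$$
As $K\to\infty$, problem (2) minimizes $F$ over all LL stationary points, including saddles and maxima. To return to (1), they assume that every solution of this relaxation is LL-optimal [1, Assumption 4.2(5)]. This can fail even when every local minimum of the follower is global and every saddle is strict.

Noise is the usual remedy for saddles, but IA can cancel it. Take $f=-y^2/2$ near the origin and $y_{k+1}=(1+\alpha)y_k+\xi_{k+1}$, with $|\xi_k|\le\delta$. The initialization $z=-\sum_{k\ge1}(1+\alpha)^{-k}\xi_k$ keeps $|y_k|\le\delta/\alpha$ forever. Saddle-avoidance theorems hold for each initialization and most noise sequences. A surrogate such as (2) needs one draw of the noise to work for all $(x,z)$.

We therefore ask how many noisy trajectories one choice of $(x,z)$ can stall. Throughout, $d:=m+n$.

### 1.1 Contributions

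We work with unconstrained followers under the smoothness and compactness conditions of Assumption 4.1.

- **At most $d$ trajectories can be stalled (Theorem 4.2).** With independent uniform noise of inverse-polynomial size and $\tilde O(d^{12}\epsilon^{-5})$ steps, all but $d$ trajectories visit an $\epsilon$-second-order stationary point. This holds with high probability for all $(x,z)$ at once. No Morse, Polyak–Łojasiewicz or genericity condition is needed.
- **The number $d$ is attained (Theorem 4.5).** For $n\ge2$, we construct a follower whose stationary points are all strict saddles or global minima. On it, any $d$ continuous gradient trajectories with small steps and errors can be stalled together, however they are coupled.
- **Saddles can be removed from the convergence theory (Corollary 4.4 and Section 5).** With $d+1$ trajectories, global minimizers of the surrogate accumulate at solutions of the second-order relaxation. If $N$ trajectories are averaged instead, with $0\le F\le1$ and $n\ge2$, the worst limiting bias is exactly $\min\{1,d/N\}$.

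Like [1, Theorem 4.6], these results concern the surrogate problem. We do not claim that a gradient method finds its global minimum.

## 2 A Brief Review of Related Works

Differentiation through an LL trajectory is a standard approach to BLO [3]. For non-convex followers, Arbel and Mairal [4] study the critical point selected by the dynamics. Bolte et al. [5] distinguish the critical-point relaxation from the local-minimum relaxation, and analyze gradient methods under a parametric Morse condition. Zhang and Razaviyayn [6] bound the cost of optimizing an unrolled objective with a fixed initialization and a first-order LL certificate.

Closest in aim, Zhang et al. [7] impose LL second-order stationarity and use perturbed gradient descent as the inner solver. Their guarantee concerns the iterates of a randomized algorithm. Ours concerns every point of a fixed surrogate, so it applies to any method that later optimizes this surrogate.

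Asymptotic saddle avoidance goes back to Pemantle [8] and Lee et al. [9]. Polynomial bounds were proved by Ge et al. [10] and Jin et al. [11]. In these works the initialization is independent of the noise.

| Result | LL guarantee | Holds for all $(x,z)$ at once | Horizon |
|---|---|---|---|
| [1, 2] | first order | yes | polynomial |
| [8, 9] | avoids strict saddles | no | asymptotic |
| [10, 11] | second order | no | polynomial |
| Theorem 4.2 | second order, for all but $d$ runs | yes | polynomial |

Our upper bound borrows two tools from dynamical systems. Lemma 4.3 is a quantitative form of the Bowen–Ruelle volume lemma [12], and a version for one unstable direction appears in [11]. Covering images by their singular values is the method of Douady and Oesterlé [13]. The heuristic balance between expansion, escape rate and dimension is due to Kantz and Grassberger [14]. Our lower bound uses the Poincaré–Miranda theorem [15].

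## 3 Replicated Iterative Trajectories

Draw independent vectors $\zeta_k^j$, uniform on the unit ball of $\mathbb R^n$, and keep them fixed. For $j=1,\dots,N$, define
$$y_0^j=z,\qquad y_{k+1}^j=y_k^j-\alpha\nabla_yf(x,y_k^j)+\xi_{k+1}^j,\qquad \xi_k^j:=\delta\zeta_k^j.\tag{3}$$
We apply PTT to all replicas together:
$$\min_{x\in X,\,z\in Z}\ \Phi_K(x,z):=\max_{1\le j\le N}\ \max_{1\le k\le K}F(x,y_k^j(x,z)).\tag{4}$$

For differentiable $F$ and convex $X,Z$, the outer loop of [1] carries over.

> **Algorithm 1.** Draw the noise once, then repeat:
> 1. Run the $N$ trajectories (3) from the current $(x,z)$.
> 2. Choose a pair $(j,k)$ that attains the maximum in (4).
> 3. Take a projected gradient step on $(x,z)\mapsto F(x,y_k^j(x,z))$.

The forward cost is multiplied by $N$, but only one trajectory is differentiated.

To describe the limit of (4), let
$$S_\epsilon(x):=\{y:\ \|\nabla_yf(x,y)\|\le\epsilon^2,\ \ \nabla^2_{yy}f(x,y)\succeq-\epsilon I\},\qquad \varphi_\epsilon(x):=\min_{y\in S_\epsilon(x)}F(x,y).$$
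The *second-order relaxation* of (1) is $\min_X\varphi_0$. A trajectory is **$\epsilon$-stalled** if none of $y_1,\dots,y_K$ lies in $S_\epsilon(x)$.

## 4 Theoretical Analysis

We first isolate a property of the trajectories that implies convergence. We then verify it for (3) with $N\ge d+1$, and show that it can fail for $N\le d$. Norms are Euclidean or operator norms, and $\mathrm D$ denotes the Jacobian.

**Assumption 4.1.**

1. $X$ and $Z$ are nonempty and compact, and $X\times Z$ lies in the ball of radius $R\ge1$ about the origin. The function $F$ is continuous.
2. $f$ is $C^2$ on $\mathbb R^m\times\mathbb R^n$. For some $L\ge1$, the Jacobian of $\nabla_yf$ with respect to $(x,y)$ has norm at most $L$ and is $L$-Lipschitz.
3. $S(x)\ne\emptyset$ for $x\in X$, and there is $\epsilon_0>0$ with $S_{\epsilon_0}(x)\subset Z$ for all $x\in X$.

Set $\Delta:=\max_{X\times Z}\,[f(x,z)-\min f(x,\cdot)]$. Let $\omega$ be the modulus of continuity of $F$ on $X\times\{y:\operatorname{dist}(y,Z)\le2\}$.

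### 4.1 Convergence under a Second-Order LL Property

We say that the **second-order LL property with IA** holds at level $\epsilon\le\epsilon_0$ if:

- **(P1)** for every $(x,z)\in X\times Z$, at least one trajectory is not $\epsilon$-stalled;
- **(P2)** if $x\in X$ and $z\in S_0(x)$, all iterates up to time $K$ lie within $2K^{-2}$ of $z$.

**Theorem 4.1.** *Under Assumption 4.1, this property implies*
$$\varphi_\epsilon(x)\le\min_{z\in Z}\Phi_K(x,z)\le\varphi_0(x)+\omega(2K^{-2})\qquad\text{for all }x\in X.\tag{5}$$
*Suppose it holds at levels $\epsilon_K\to0$, and let $(x_K,z_K)$ minimize $\Phi_K$. Then $\min\Phi_K\to\min\varphi_0$, and every limit point of $(x_K)$ minimizes $\varphi_0$.*

*Proof.* The left inequality follows from (P1). For the right one, take a point $z\in S_0(x)$ attaining $\varphi_0(x)$ and use (P2).

The rest is the compactness argument of [1, 2]. By (P1) and (5), there are $\hat y_K\in S_{\epsilon_K}(x_K)\subset Z$ with
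$$F(x_K,\hat y_K)\le\min\Phi_K\le\min\varphi_0+\omega(2K^{-2}).$$
Every limit point $(\bar x,\bar y)$ of $(x_K,\hat y_K)$ satisfies $\bar y\in S_0(\bar x)$. Hence $\varphi_0(\bar x)\le F(\bar x,\bar y)\le\min\varphi_0$. Both conclusions follow by compactness. ∎

### 4.2 Sufficiency of $d+1$ Trajectories

**Theorem 4.2.** *Let Assumption 4.1 hold and let $0<\alpha\le1/(2L)$. There is a constant $C$, depending only on $\alpha,R,\Delta$, with the following property. Suppose $\epsilon\in(0,1]$, $N\ge d+1$, $K\ge3$, and*
$$K\ge C\,d^{12}\epsilon^{-5}\ln^2K,\qquad K^{-3}\le\delta\le K^{-1/2}.$$
*Then, with probability at least $1-\binom{N}{d+1}e^{-\alpha\epsilon K/32}$, for every $(x,z)\in X\times Z$ at most $d$ of the trajectories (3) are $\epsilon$-stalled.*

A direct union bound does not give this result. Resolving $K$ steps takes a net of $e^{O(dK)}$ points, while a trajectory may stall with probability $e^{-O(\epsilon K)}$. That argument would need about $d/\epsilon$ trajectories.

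Instead, we follow the $d$-dimensional set of reachable states at all small scales. Along this set, at most $d$ unstable directions can increase the covering number, whereas every unstable direction lowers the probability of staying near the saddles. With $d+1$ stalled trajectories, at least one unstable direction is left over.

For a symmetric positive definite matrix $A$, let $\Lambda(A)$ be the product of its eigenvalues that exceed $1$.

**Lemma 4.3.** *Let $0<\eta\le1/4$, let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $\mathbb B$ be a closed ball of radius $2\eta$. Let $g_0,\dots,g_{T-1}:\mathbb R^n\to\mathbb R^n$ be $C^1$ maps with $\|\mathrm Dg_t-A\|\le\eta$ on $\mathbb B$. Let $E$ be the set of points $y_0$ whose orbit $y_{t+1}=g_t(y_t)$ satisfies $y_0,\dots,y_T\in\mathbb B$. Then*
$$\operatorname{vol}E\le e^{5n^2\eta T}\Lambda(A)^{-T}.$$

*Proof.* One of the $n+1$ intervals $(1+3i\eta,\,1+3(i+1)\eta)$, $0\le i\le n$, contains no eigenvalue of $A$. Call it $(a,a+3\eta)$. Let $U$ be the span of the eigenvectors with eigenvalue at least $a+3\eta$, and let $V=U^\perp$. Since $a\le1+3n\eta$,
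$$\det(A|_U)\ge e^{-3n^2\eta}\Lambda(A).\tag{6}$$
If $U=\{0\}$, the claim follows from (6) and $\operatorname{vol}\mathbb B\le1$. So assume $U\neq\{0\}$.

Suppose $\|e_V\|\le\|e_U\|$ and $e'=A'e$, where $\|A'-A\|\le\eta$. Then
$$\|e'_U\|\ge(a+3\eta-\sqrt2\eta)\|e_U\|\ge(a+\sqrt2\eta)\|e_U\|\ge\|e'_V\|.$$
Thus the cone $\|e_V\|\le\|e_U\|$ is invariant, and the $U$-component does not shrink inside it. Because $\mathbb B$ is convex, this applies to differences of orbits in $\mathbb B$ as well as to tangent vectors.

Fix an affine slice parallel to $U$. By the cone estimate, $y_0\mapsto(y_T)_U$ is injective on the intersection of $E$ with this slice. The image of $U$ under the derivative of the first $t$ maps is the graph of a linear map $U\to V$ of norm at most $1$. Step $t$ therefore acts on $U$-components by a matrix within $\sqrt2\eta$ of $A|_U$. The absolute determinant of this matrix is at least
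$$(1-\sqrt2\eta)^n\det(A|_U)\ge e^{-2n\eta}\det(A|_U).$$

All orthogonal projections of $\mathbb B$ have volume at most $1$. By change of variables and (6), each slice of $E$ has volume at most $e^{5n^2\eta T}\Lambda(A)^{-T}$. Integrating over the projection of $\mathbb B$ onto $V$ proves the claim. ∎

*Proof of Theorem 4.2.* By a union bound, it suffices to take $N=d+1$ and bound the probability that some $(x,z)$ stalls all $N$ trajectories.

**Step 1: constants.** Put $G=\alpha\nabla_yf$ and $H=\alpha\nabla_{yy}^2f$. Then $\mathrm DG$ has norm at most $1/2$ and is $1/2$-Lipschitz. Define
$$\gamma=\alpha\epsilon,\qquad \nu=m+nN\le2d^2,\qquad \eta=\frac{\gamma}{108\,n\nu},\qquad \kappa=\frac{\sqrt N}{\eta},$$
$$T=\Big\lceil\frac{40\nu\ln K}{\gamma}\Big\rceil,\qquad M=\Big\lfloor\frac{K-1}{T}\Big\rfloor,\qquad b=\frac{8N(\Delta+1)T}{\eta^2},\qquad r_0=8^{-T}.$$
We have $dbT/\gamma=O((\Delta+1)d^{12}\gamma^{-5}\ln^2K)$. A large enough $C$ therefore ensures
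$$M\ge\frac{96db}{\gamma},\quad MT\ge\frac K2,\quad \delta\le\min\Big\{\frac\eta4,\frac{\gamma^2}2\Big\},\quad K\ge\max\Big\{2(T+1),\,5\kappa R,\,\frac{12\nu}{\eta}\Big\}.\tag{7}$$
Using $\delta\ge K^{-3}$ and $2^T\ge K$, we also get
$$2(T+1)(12\nu/\delta)^\nu\le K^{5\nu}\le e^{\gamma T/8},\qquad 4^T\nu r_0\le1,\qquad 2^{T+1}\sqrt\nu\,r_0\le\eta.\tag{8}$$

**Step 2: the joint dynamics.** Write a state as $\mathbf y=(\kappa x,y^1,\dots,y^N)\in\mathbb R^\nu$. Let $\Psi$ fix the first component and send each $y^j$ to $y^j-G(x,y^j)$. Set
$$\mathbf A(\mathbf y)=\operatorname{diag}\big(I_m,\ I-H(x,y^1),\ \dots,\ I-H(x,y^N)\big).$$
Its spectrum lies in $[1/2,3/2]$. The scaling of $x$ gives
$$\|\mathrm D\Psi-\mathbf A\|\le\sqrt N/(2\kappa)=\eta/2.$$
Hence $\|\mathrm D\Psi\|\le2$. Since $\kappa\ge\sqrt N$, the map $\mathrm D\Psi$ is $1$-Lipschitz.

Let $\mathbf p_k=\Psi(\mathbf y_{k-1})$ be the state just before the $k$-th noise is added, so that $y_k^j=p_k^j+\xi_k^j$. For $0\le i<M$, block $i$ consists of the indices $iT+1,\dots,(i+1)T$. Its noise determines a map $\mathcal B_i:\mathbb R^\nu\to\mathbb R^\nu$ that sends $\mathbf p_{iT+1}$ to $\mathbf p_{(i+1)T+1}$. By the chain rule, $\mathcal B_i$ is $2^T$-Lipschitz and $\mathrm D\mathcal B_i$ is $4^T$-Lipschitz.

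Let $\Omega$ be the set of states $\mathbf p$ at which every $H(x,p^j)$ has an eigenvalue at most $-\gamma/2$. Call $\mathbf p$ **trapped** in block $i$ if:

- $\mathbf p\in\Omega$; and
- when the block is run from $\mathbf p$, for every $j$, its $T$ iterates and its final state have $j$-th component within $\eta$ of $p^j$.

**Step 3: stalled trajectories are trapped in most blocks.** For one trajectory, write $s_k=y_{k+1}-y_k$. Then $G(x,y_k)=\xi_{k+1}-s_k$, and smoothness gives
$$\alpha f(x,y_{k+1})-\alpha f(x,y_k)\le\langle\xi_{k+1}-s_k,s_k\rangle+\tfrac14\|s_k\|^2\le\delta^2-\tfrac12\|s_k\|^2.$$
Thus $\sum_{k<K}\|s_k\|^2\le2(\Delta+1)$. Outside a set of at most $b$ blocks, all $N$ trajectories satisfy
$$\sum_{k\in\text{block}}\|s_k\|^2\le\frac{\eta^2}{4T}.$$

Consider such a block. By Cauchy–Schwarz, each trajectory travels at most $\eta/2$. Since $\delta\le\eta/4$, the distance condition in the definition of trapping holds.

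Moreover, each trajectory has an index in the block with $\|s_k\|\le\eta/(2T)\le\gamma^2/2$, so that $\|G(x,y_k)\|\le\gamma^2$. If the trajectory is $\epsilon$-stalled, $H(x,y_k)$ must have an eigenvalue below $-\gamma$. At the initial state of the block, $H$ then has an eigenvalue at most $-\gamma+\eta/2\le-\gamma/2$.

Consequently, if all $N$ trajectories are stalled, their joint state is trapped in every block outside some set $I\subset\{0,\dots,M-1\}$ with $|I|\le b$.

Fix such a set $I$, and define random compact sets by
$$\Gamma_0=\{\Psi(\kappa x,z,\dots,z):(x,z)\in X\times Z\},$$
$$\Gamma_{i+1}=\begin{cases}\mathcal B_i(\Gamma_i),&i\in I,\\ \mathcal B_i(\{\mathbf p\in\Gamma_i:\ \mathbf p\text{ is trapped in block }i\}),&i\notin I.\end{cases}$$
We must bound $\Pr(\Gamma_M\ne\emptyset)$. Note that $\Gamma_i$ is independent of the noise in block $i$.

Let $\mathcal N(\Gamma,r)$ count the closed cubes of the grid $r\mathbb Z^\nu$ that meet $\Gamma$. The event that a given cube meets $\Gamma_i$ is closed, so these counts are measurable. Define
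$$\mu_i=\sup\big\{r^d\,\mathbb E\,\mathcal N(\Gamma_i,r):\ r\le r_0,\ r\text{ an integer power of }2\big\}.$$

**Step 4: a trapped block decreases $\mu_i$.** We prove that
$$\mu_{i+1}\le\tfrac12e^{-\gamma T/8}\mu_i\qquad(i\notin I).\tag{9}$$

Fix an admissible $r$. For $\mathbf p\in\Omega$, let $a_1\ge\dots\ge a_\nu$ be the eigenvalues of $\mathbf A(\mathbf p)$. Each of the $d+1$ trajectories contributes an eigenvalue at least $1+\gamma/2$, so
$$a_{d+1}\ge1+\gamma/2.\tag{10}$$
Choose the integer $q\in[0,T]$ with $2^q\le a_{d+1}^T<2^{q+1}$, and a grid cube of side $2^{-q}r$ containing $\mathbf p$. These cubes form a deterministic countable cover of $\Omega$. For each cube $Q$ in the cover, fix one state $\mathbf p_Q$ that produced it. Below, $q$ and the eigenvalues $a_l$ refer to $\mathbf p_Q$.

Let $Y_Q$ count the grid cubes of side $r$ that meet the image under $\mathcal B_i$ of the trapped states in $Q$.

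*Probability that $Y_Q>0$.* Suppose some state in $Q$ is trapped. By the last inequality in (8), each component of the orbit of $\mathbf p_Q$ stays within $2\eta$ of $p_Q^j$. Call the latter event $\mathcal E_Q$.

Condition on all noise in the block except its first $N$ vectors. These are independent, and each has density at most $(\sqrt n/\delta)^n$. Apply Lemma 4.3 to each trajectory, with $A=I-H(x,p_Q^j)$. We obtain
$$\Pr(\mathcal E_Q)\le(\sqrt\nu/\delta)^\nu e^{5n\nu\eta T}\Lambda(\mathbf A(\mathbf p_Q))^{-T}\le(\sqrt\nu/\delta)^\nu e^{5n\nu\eta T}(a_1\cdots a_{d+1})^{-T}.\tag{11}$$

*Size of $Y_Q$ on $\mathcal E_Q$.* The Jacobian $J=\mathrm D\mathcal B_i(\mathbf p_Q)$ is a product of $T$ matrices, each within $2\eta$ of $\mathbf A(\mathbf p_Q)$. The $l$-th singular value of each factor is at most $a_l+2\eta\le(1+4\eta)a_l$. Products of leading singular values are submultiplicative, so the singular values of $J$ satisfy
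$$\sigma_1\cdots\sigma_l\le e^{4\nu\eta T}(a_1\cdots a_l)^T\qquad(1\le l\le\nu).\tag{12}$$

On $Q$, the map $\mathcal B_i$ differs from its linearization at $\mathbf p_Q$ by at most $4^T\nu r^2\le r$. All cubes counted by $Y_Q$ therefore lie in a rectangular box with half-sides
$$\sqrt\nu\,2^{-q}r\sigma_l+r+\sqrt\nu\,r\le3\sqrt\nu\,r\max\{1,2^{-q}\sigma_l\}.$$
The product $\prod_l\max\{1,2^{-q}\sigma_l\}$ equals the largest of the partial products $2^{-ql}\sigma_1\cdots\sigma_l$, $0\le l\le\nu$. Comparing volumes and using (12), we get
$$\begin{aligned}Y_Q&\le(6\sqrt\nu)^\nu e^{4\nu\eta T}\prod_{l=1}^\nu\max\{1,2^{-q}a_l^T\}\\&\le(12\sqrt\nu)^\nu e^{4\nu\eta T}\,2^{-qd}(a_1\cdots a_d)^T.\end{aligned}\tag{13}$$
The last step uses $2^{-q}a_l^T\ge1$ for $l\le d$ and $2^{-q}a_l^T<2$ for $l>d$.

Multiply (11) and (13). The first $d$ eigenvalues cancel. By (10), $a_{d+1}^{-T}\le e^{-\gamma T/3}$, and by definition $9n\nu\eta=\gamma/12$. Hence
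$$\mathbb E\,Y_Q\le\beta\,2^{-qd},\qquad \beta:=(12\nu/\delta)^\nu e^{-\gamma T/4}.$$
Since $Y_Q$ is independent of $\Gamma_i$,
$$\begin{aligned}\mathbb E\,\mathcal N(\Gamma_{i+1},r)&\le\sum_Q\Pr(Q\cap\Gamma_i\ne\emptyset)\,\mathbb E\,Y_Q\\&\le\beta\sum_{q=0}^T2^{-qd}\,\mathbb E\,\mathcal N(\Gamma_i,2^{-q}r)\le(T+1)\beta\,\mu_i\,r^{-d}.\end{aligned}$$
The first inequality in (8) now gives (9).

**Step 5: the remaining blocks.** A set of diameter at most $\sqrt\nu\,r$ meets at most $(3\sqrt\nu)^\nu$ grid cubes of side $r$. For $i\in I$, cover $\Gamma_i$ at scale $2^{-T}r$. The Lipschitz bound on $\mathcal B_i$ and (8) give
$$\mu_{i+1}\le(3\sqrt\nu)^\nu2^{dT}\mu_i\le\tfrac12e^{dT}\mu_i.$$

The set $\Gamma_0$ is a $2\kappa$-Lipschitz image of $X\times Z$. Covering $X\times Z$ by cubes of side $r/(2\kappa)$ gives
$$\mu_0\le(5\kappa R)^d(3\sqrt\nu)^\nu\le K^{2\nu}\le e^T.$$

Combining these bounds with (9) and (7),
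$$\begin{aligned}\Pr(\Gamma_M\ne\emptyset)\le r_0^{-d}\mu_M&\le2^{-M}\exp\Big(4dT+dT|I|-\frac{\gamma T}{8}(M-|I|)\Big)\\&\le2^{-M}\exp\Big(6dbT-\frac{\gamma TM}8\Big)\le2^{-M}e^{-\gamma K/32}.\end{aligned}$$
There are at most $2^M$ choices of $I$, which completes the proof. ∎

**Corollary 4.4.** *Let Assumption 4.1 hold. Fix $N\ge d+1$ and $0<\alpha\le1/(2L)$, and take $\delta=K^{-3}$. For $\epsilon\le\epsilon_0$, the bounds (5) hold on the event of Theorem 4.2. Almost surely, $\min\Phi_K\to\min\varphi_0$, and the $x$-components of minimizers of $\Phi_K$ accumulate only at minimizers of $\varphi_0$.*

*Proof.* Theorem 4.2 gives (P1). For (P2), let $z\in S_0(x)$ and $e_k=\|y_k^j-z\|$. Since $\|I-H(x,z)\|\le1$, Taylor's formula gives
$$e_{k+1}\le e_k+\tfrac14e_k^2+\delta.$$
Because $K^2\delta\le1$, induction yields $e_k\le2k\delta\le2K^{-2}$.

For each fixed $\epsilon$, the failure probabilities in Theorem 4.2 are summable in $K$. Apply the Borel–Cantelli lemma for $\epsilon=1,\frac12,\frac13,\dots$ Almost surely, the property holds for all large $K$ at levels $\epsilon_K\to0$. Theorem 4.1 now applies. ∎

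### 4.3 Necessity of $d+1$ Trajectories

The lower bound covers more than independent noise. Consider trajectories
$$y_0^j=z,\qquad y_{k+1}^j=y_k^j-\alpha_k^j\big(\nabla_yf(x,y_k^j)+e_k^j\big),\qquad 0<\alpha_k^j\le\alpha_0,\quad\|e_k^j\|\le\delta_0.\tag{14}$$
The steps and errors may depend on $(x,z)$, on the problem and on the other trajectories. We require only that each iterate be continuous in $(x,z)$. The horizon may be finite or infinite. Every realization of (3) has this form when $\alpha\le\alpha_0$ and $\delta\le\alpha\delta_0$.

**Theorem 4.5.** *For all $m\ge0$ and $n\ge2$, there is a $C^\infty$ problem satisfying Assumption 4.1, with $0\le F\le1$, and there are constants $\alpha_0,\delta_0,\epsilon_1>0$, such that:*

1. *Every LL stationary point is a nondegenerate global minimizer or has a negative Hessian eigenvalue. Moreover, $\varphi=\varphi_0\equiv1$.*
2. *For any $d$ continuous trajectories of the form (14), there is $(x,z)\in X\times Z$ at which $y_k^j\notin S_{\epsilon_1}(x)$ and $F(x,y_k^j)=0$ for all $j$ and $k$.*

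*In particular, with $N\le d$ such trajectories, $\min\Phi_K=0$ for every $K$, while the bilevel value is $1$.*

*Proof.* We build a landscape with $d$ forks that must all be passed on the way to a minimizer. Each coordinate of $(x,z)$ controls one fork.

**Step 1: the landscape.** Let $X=[-1,1]^m$ and write $y=(u,v,w_3,\dots,w_n)$. Choose the following smooth functions of one variable.

- $W(v)=v^2/2+c(v)$ is even, with $c$ compactly supported. Its only critical points are a nondegenerate maximum at $0$ and nondegenerate minima at $\pm1$.
- $s$ is odd and compactly supported, with $s(v)=v$ on $[-3,3]$.
- $\psi$ is even and nonincreasing in $|v|$. It equals $1$ for $|v|\le1/2$ and $0$ for $|v|\ge3/4$.

Put $\ell=\max\{10,\,4(\|c\|_\infty+\|s\|_\infty)\}$ and $u^*=(4m+2)\ell$. For $0\le i\le m$, put $t_i=(4i+\frac12)\ell$. Choose also these smooth even functions.

- $P$ satisfies $P'=-1$ on $[1/2,u^*-1]$ and is a strictly convex quadratic for large $u$. Its only critical points are a nondegenerate maximum at $0$ and nondegenerate minima at $\pm u^*$.
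- For $1\le i\le m$, $\chi_i$ takes values in $[0,1]$ and satisfies $|\chi_i'|\le2/\ell$. It is supported in $(4i-3)\ell\le|u|\le4i\ell$. It equals $1$ on the *$i$-th funnel* $(4i-2)\ell\le|u|\le(4i-1)\ell$.
- $h\ge0$ is supported in the *dams* $\big||u|-t_i\big|\le2$, and $h'\ge2$ on each $[t_i-1,t_i]$.

Define
$$f(x,y)=P(u)+W(v)-\sum_{i=1}^m\chi_i(u)\big[c(v)+s(x_i)s(v)\big]+h(u)\psi(v)+\sum_{l=3}^nW(w_l).$$
Its second and third derivatives are bounded. Both $f$ and $\|\nabla_yf\|$ tend to infinity with $\|y\|$, uniformly in $x$. Assumption 4.1 thus holds with $Z$ a large box containing $[-1,1]^n$. The function $f$ is invariant under $u\mapsto-u$, under each $w_l\mapsto-w_l$, and under $(x,v)\mapsto(-x,-v)$.

We classify the stationary points for $x\in X$.

- If $|u|\le1/2$ or $|u|\ge u^*-1$, then $f$ is separable. Its stationary points there are nondegenerate, and its local minima are $(\pm u^*,\pm1,\dots,\pm1)$.
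- Elsewhere outside the dams, $\operatorname{sgn}(u)\,\partial_uf\le-1/2$.
- In a dam, $\partial_vf=W'(v)+h(u)\psi'(v)$ vanishes only at $v=0,\pm1$. At $v=\pm1$ we have $|\partial_uf|=1$. At $v=0$ we have $\partial_v^2f=W''(0)<0$.

The $2^n$ local minima have equal values, so they are global. They lie in the open set
$$\mathcal O=\{|u|>u^*-1,\ \ |w_l|>1/2\text{ for all }l\}.$$
Let $F(y)\in[0,1]$ be smooth, supported in $\mathcal O$, and equal to $1$ at these minima. This proves part 1. By compactness, there is $\epsilon_1>0$ with $S_{\epsilon_1}(x)\subset\mathcal O$ for all $x\in X$.

**Step 2: invariant inequalities.** Let $\delta_0=\min\{1/4,|W'(1/2)|,W'(3)\}$. Choose $\alpha_0\le1/(2L)$ so small that a step from $|u|\le u^*$ changes $u$ by at most $1/2$.

With the other coordinates fixed, each coordinate of the gradient step is strictly increasing in itself. So if the corresponding partial derivative is at most $-\delta_0$ when that coordinate equals $a$, a step (14) preserves the inequality "coordinate $>a$". This gives the following facts and their mirror images.

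- **(a)** The inequalities $|v|<3$ and $w_l>1/2$ are each preserved.
- **(b)** The inequality $u>a$ is preserved for each $a\in[1/2,u^*-1]$ outside the dams.
- **(c)** The inequality $v>1/2$ is preserved if all $\chi_i(u)$ vanish. It is also preserved if $\chi_i(u)\ne0$ and $x_i=1$.

**Step 3: the forks.** A fork is a pair of open sets, called its $+$ and $-$ sides, together with a control coordinate. There are $1+(n-2)+1+m=d$ forks:

| Sides | Control |
|---|---|
| $\pm u>1/2$ | $z_1$ |
| $\pm w_l>1/2$, for $3\le l\le n$ | $z_l$ |
| $t_0-1<\lvert u\rvert<t_0$ and $\pm v>1/2$ | $z_2$ |
| $t_i-1<\lvert u\rvert<t_i$ and $\pm v>1/2$, for $1\le i\le m$ | $x_i$ |

Every trajectory (14) with $(x,z)\in[-1,1]^d$ has three properties.

*(i) If it enters $\mathcal O$, it visits a side of every fork.* This is clear for the first two rows. For dam $i$, consider the iterate just before $|u|$ first reaches $t_i$. It satisfies $t_i-1<|u|<t_i$. If it had $|v|\le1/2$, then $\operatorname{sgn}(u)\,\partial_uf\ge1$ and $|u|$ would decrease. So it lies in a side of the fork.

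*(ii) It never visits both sides of a fork.* For the first two rows, use (a) and (b). For dam $i$, suppose by symmetry that the first visit is to the $+$ side with $u>0$. By (b), $u>\max\{4i\ell,1/2\}$ from then on. By (c), $v>1/2$ persists while $u\le(4i+1)\ell$. Once $u>(4i+1)\ell$, fact (b) prevents a return to the dam.

*(iii) If the control equals $\pm1$, it never visits the $\mp$ side.* By symmetry, let the control equal $1$. For $z_1$ and $z_l$, use (a) and (b). For $z_2$, use (c) while $|u|\le\ell$, and (b) afterwards.

For $x_i=1$, the trajectory must cross funnel $i$ before it reaches dam $i$. In the funnel, step $k$ increases $|u|$ by a positive amount of at most $2\alpha_k$. The step sizes used there thus sum to at least $(\ell-1)/2\ge4$. By (a), $\partial_vf=v-1$ at these iterates, so
$$|v_{k+1}-1|\le(1-\alpha_k)|v_k-1|+\alpha_k\delta_0.$$
On leaving the funnel, $|v-1|\le4e^{-4}+1/4<1/2$. By (b) and (c), $v>1/2$ then persists until $|u|>(4i+1)\ell$, after which the trajectory cannot return to the dam.

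**Step 4: stalling all trajectories.** Let $\mathcal C=[-1,1]^d$, and number the forks so that coordinate $\theta_j$ of $\theta=(x,z)$ controls fork $j$. Let $U_j^\pm\subset\mathcal C$ be the set of $\theta$ for which trajectory $j$ visits the $\pm$ side of fork $j$. These two sets are relatively open by continuity, and disjoint by (ii). Define
$$g_j(\theta)=\operatorname{dist}(\theta,\mathcal C\setminus U_j^+)-\operatorname{dist}(\theta,\mathcal C\setminus U_j^-).$$
By (iii), both complements are nonempty, $g_j\ge0$ on the face $\theta_j=1$, and $g_j\le0$ on the face $\theta_j=-1$.

The Poincaré–Miranda theorem [15] states that $d$ continuous functions on $\mathcal C$ with these signs have a common zero. Such a zero lies in none of the sets $U_j^\pm$. By (i), none of its $d$ trajectories enters $\mathcal O$. This proves part 2. ∎

## 5 Applications

In this section Assumption 4.1 holds, $\alpha\le1/(2L)$ is fixed, and $\delta=K^{-3}$.

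**Followers without spurious second-order points.** Suppose every minimizer of $F$ over $\{(x,y):x\in X,\ y\in S_0(x)\}$ satisfies $y\in S(x)$. Since $S(x)\subset S_0(x)$, every minimizer of $\varphi_0$ then solves (1). Corollary 4.4 therefore gives solutions of the original BLO.

For unconstrained followers, this hypothesis is weaker than [1, Assumption 4.2(5)]. It holds for every $F$ when $S_0=S$. That is the landscape property established for many low-rank problems [16], and it permits any number of strict saddles.

If in addition $F$ is Lipschitz and $\operatorname{dist}(y,S(x))\le c_0\|\nabla_yf(x,y)\|$ on $S_{\epsilon_0}(x)$ for a constant $c_0$, then (5) gives
$$\sup_{x\in X}\Big|\min_{z\in Z}\Phi_K(x,z)-\varphi(x)\Big|=O(\epsilon^2+K^{-2}).$$
For a fixed problem and $N\ge d+1$, the error is thus $\tilde O(K^{-2/5})$ with high probability.

**Generic followers.** Generically, the second-order relaxation has the same value as the local-minimum relaxation of [5], even when local minima appear and disappear as $x$ varies.

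**Proposition 5.1.** *Let $X$ be a box and let $f_0$ be $C^\infty$. For almost every vector $a$ and symmetric matrix $B$, the function $f=f_0+\langle a,y\rangle+\frac12\langle y,By\rangle$ has the following property. Every pair $(x,y)$ with $x\in X$ and $y\in S_0(x)$ is a limit of pairs $(x',y')$, with $x'\in X$, in which $y'$ is a nondegenerate local minimizer of $f(x',\cdot)$.*

*Proof.* Restrict $x$ to a relatively open face of $X$. The map $(x,y,a,B)\mapsto(\nabla_yf,\nabla^2_{yy}f)$ is a submersion. By the parametric transversality theorem [17], for almost every $(a,B)$ its restriction is transverse to each of the finitely many manifolds $\{0\}\times\{\text{symmetric matrices of corank }k\}$.

Take a second-order stationary pair whose Hessian has corank $k\ge1$. Near its image, the corresponding manifold is cut out by the gradient and by the $k\times k$ Schur complement $\Sigma$ of the positive definite block. Transversality says that $(x,y)\mapsto(\nabla_yf,\Sigma)$ is a submersion at the pair. It therefore takes the value $(0,tI)$ nearby for all small $t>0$. At such points the gradient vanishes and the Hessian is positive definite. ∎

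For such an $f$, the limit $\min\varphi_0$ in Corollary 4.4 is the infimum of $F$ over the follower's local minimizers.

**Averaged surrogates.** One may instead average over the noise sequences:
$$\bar\Phi_K(x,z)=\frac1N\sum_{j=1}^N\max_{1\le k\le K}F(x,y_k^j(x,z)).$$

**Corollary 5.2.** *Let $0\le F\le1$ and fix $N\ge1$. Almost surely,*
$$\min\varphi_0-\min\{1,d/N\}\le\liminf_{K\to\infty}\min\bar\Phi_K\le\limsup_{K\to\infty}\min\bar\Phi_K\le\min\varphi_0.$$
*For $n\ge2$, on the problem of Theorem 4.5 with $\alpha\le\alpha_0$, the values $\min\bar\Phi_K$ converge almost surely to the left-hand side.*

*Proof.* The upper bound follows from (P2), whose proof does not depend on $N$. The lower bound is trivial for $N\le d$.

For $N>d$, fix $\epsilon>0$. By Theorem 4.2 and Borel–Cantelli, almost surely $\bar\Phi_K\ge(1-d/N)\min\varphi_\epsilon$ on $X\times Z$ for all large $K$. By compactness, $\min\varphi_\epsilon\to\min\varphi_0$ as $\epsilon\to0$, which gives the lower bound.

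On the problem of Theorem 4.5, for all large $K$ some $(x,z)$ makes $\min\{N,d\}$ of the $N$ terms vanish. The other terms are at most $1$, so the lower bound is attained. ∎

## 6 Conclusion

For smooth unconstrained followers with $n\ge2$, a leader who learns the initialization can, in the worst case, keep exactly $m+n$ noisy gradient trajectories away from second-order stationarity. One more trajectory, run for polynomially many steps, makes the pessimistically truncated surrogate approximate the second-order relaxation at every decision.

We have not optimized the exponents in the horizon, and the lower bound is limited to gradient dynamics with small steps and errors. Constrained followers, degenerate saddles and the complexity of minimizing the surrogate are not covered.

## References

[1] R. Liu, Y. Liu, S. Zeng and J. Zhang, "Augmenting iterative trajectory for bilevel optimization: Methodology, analysis and extensions," arXiv:2303.16397.

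[2] R. Liu, Y. Liu, S. Zeng and J. Zhang, "Towards gradient-based bilevel optimization with non-convex followers and beyond," NeurIPS, 2021.

[3] L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi and M. Pontil, "Bilevel programming for hyperparameter optimization and meta-learning," ICML, 2018.

[4] M. Arbel and J. Mairal, "Non-convex bilevel games with critical point selection maps," NeurIPS, 2022.

[5] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, "Bilevel gradient methods and the Morse parametric qualification condition," arXiv:2502.09074.

[6] Y. Zhang and M. Razaviyayn, "Finite-inner-loop analysis for bilevel optimization," arXiv:2612.06854.

[7] Z. Zhang, M. Yu, A. Velasquez, N. D. Bastian and J. Liu, "To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity," arXiv:2609.30501.

[8] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability* 18, 1990.

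[9] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, "Gradient descent only converges to minimizers," COLT, 2016.

[10] R. Ge, F. Huang, C. Jin and Y. Yuan, "Escaping from saddle points: Online stochastic gradient for tensor decomposition," COLT, 2015.

[11] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, "How to escape saddle points efficiently," ICML, 2017.

[12] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Inventiones Mathematicae* 29, 1975.

[13] A. Douady and J. Oesterlé, "Dimension de Hausdorff des attracteurs," *C. R. Acad. Sci. Paris* 290, 1980.

[14] H. Kantz and P. Grassberger, "Repellers, semi-attractors, and long-lived chaotic transients," *Physica D* 17, 1985.

[15] W. Kulpa, "The Poincaré–Miranda theorem," *American Mathematical Monthly* 104, 1997.

[16] R. Ge, C. Jin and Y. Zheng, "No spurious local minima in nonconvex low rank problems: A unified geometric analysis," ICML, 2017.

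[17] V. Guillemin and A. Pollack, *Differential Topology*, Prentice-Hall, 1974.
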